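# NECESSARY AND SUFFICIENT CONDITIONS FOR MODERATE DEVIATIONS OF STABLE MARKOV CHAINS AND AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For any given speed, we determine exactly which white noises $(\epsilon_n)$ yield a moderate deviations principle for

1) the additive functionals of growth $\|z\|^\gamma$ of a stable functional autoregressive model of order $p$, which need not be irreducible;

2) the error of the least squares estimator in a stable linear autoregressive model of order $p$ with finite variance.

In particular, the first principle holds at all speeds if and only if $\|\epsilon\|^\gamma$ has an exponential moment. The direct statements come from a criterion which turns a locally uniform central limit theorem into a functional moderate deviations principle.

**Keywords:** Moderate deviations, Markov chains, unbounded functionals, least squares estimator.

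**AMS Subject Classification:** 60F10; 60J05; 62M10.

## 1 Introduction

- The first part of this paper concerns the sums $S_n=\sum_{j<n}(g(Z_j)-\mu(g))$, where $(Z_j)$ is the Markov chain attached to a stable functional autoregressive model, $\mu$ is its invariant law, and $g$ grows at most like $\|z\|^\gamma$. Worms [Wor99, Theorem 2] obtained a functional moderate deviations principle (MDP) for Lipschitz models when $\mathbb E\exp(\tau\|\epsilon\|^\beta)<\infty$ and $1\le\gamma<\beta/2$.

  Theorem 2 below replaces this assumption by one which is necessary and sufficient, for each model, each $\gamma>0$ and each speed $(a_n)$. When the tail of the noise is of order $\exp(-t^\beta)$, all speeds are allowed if $\gamma\le\beta$, and exactly the speeds $a_n=o(n^{\beta/(2\gamma-\beta)})$ are allowed if $\gamma>\beta$. The result rests on Theorem 1, which assumes neither irreducibility, nor a Lipschitz condition, nor a solution of the Poisson equation. Both are stated in Section **2** and proved in Sections **4** and **5**.

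- The second part gives the corresponding characterization for the least squares estimator (LSE) of a stable linear model (Theorem 3, stated in Section **3** and proved in Section **6**). The condition is a different one, and it does not require a fourth moment.

**Notations:**

∗ $C$ and $c$ are positive constants which may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E[Y;A]=\mathbb E[Y\mathbb I_A]$.

∗ A *speed* is a nondecreasing positive sequence with $a_n\to\infty$ and $a_n=o(n)$. We set
$$b_n=\sqrt{na_n},\qquad \lambda_n=\sqrt{a_n/n},\qquad m_n=[n/a_n],$$
and write $a,b,\lambda,m$ in the proofs. Thus $\lambda b=a$ and $\lambda^2m\to1$. LDP stands for large deviations principle, always with speed $(a_n)$.

∗ A random sequence $(Y_n)$ is *negligible* if $a_n^{-1}\log\mathbb P[\|Y_n\|>\rho]\to-\infty$ for all $\rho>0$. It satisfies **(U)** if
$$\lim_{K\to\infty}\frac1K\limsup_{n\to\infty}\frac1{a_n}\log\mathbb P[\|Y_n\|\ge K]=-\infty .$$
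An upper LDP with a Gaussian rate, degenerate or not, implies (U).

*Remark 1:* Suppose that for each $\delta>0$, $(Y_n(\delta))$ is negligible and the numbers $y_n(\delta)$ tend to $0$. By a diagonal argument, both properties persist with $\delta=\delta_n$, for some $\delta_n\to0$ such that $\delta_n/\lambda_n\to\infty$.

## 2 Statement of the results on additive functionals

### 2.1 Introduction

**a) Earlier work**

For sums of independent copies of a square integrable variable $\xi$, and for regular speeds, the MDP is equivalent to Ledoux's condition
$$\frac1{a_n}\log\big(n\,\mathbb P[|\xi|>b_n]\big)\to-\infty \tag{1}$$
([Led92], [EicLow03]). Regeneration carries conditions of this type over to Harris chains, where they bear on the sums over a cycle ([DjeGui01], [CheGui04], [DouGuiMou08]). These works are the closest to the direct half of our irreducible case. They do not apply without irreducibility, for instance when the noise is discrete.

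For such models, the closest results known to us, besides [Wor99], are the following.

- Delyon, Juditsky and Liptser [DelJudLip06] treat globally Lipschitz $g$, hence $\gamma=1$, under Cramér's condition, for recursions which contract for every value of the noise.
- [DjeGuiWu06] treats functionals of quadratic growth of linear processes, under a logarithmic Sobolev inequality.
- The MDP of [MerPelRio11] for weakly dependent sequences covers, with tails $\exp(-t^\beta)$, the speeds $o(n^{\beta/(2\gamma+\beta)})$. For $\gamma\ge\beta$, Jirak [Jir26, Theorem 2.7] obtains precise Cramér-type estimates in the same range.

Several of our tools are classical. Applying the central limit theorem (CLT) to blocks of length $n/a_n$ is the usual way to the lower bound for independent variables ([Aco92], [Led92]). Conditional Laplace transforms are the basis of [Puh94], and blocks are used for dependent sequences in [Gao96] and [DedMerPelUte09]. We combine them with a pathwise bound, relation (10), which charges all the large values of the chain to independent variables.

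**b) The model**

Let $Z_n=(X_n,\dots,X_{n-p+1})\in\mathbb R^{dp}$, where
$$X_{n+1}=f(Z_n)+\sigma(Z_n)\epsilon_{n+1}. \tag{2}$$
Throughout Section 2 we assume:

**(H)** $f$ and $\sigma$ are measurable, $\sigma(z)$ is an invertible $d\times d$ matrix, and $\sigma$, $\sigma^{-1}$ are bounded. The $\epsilon_n$ are independent copies of an $\mathbb R^d$-valued variable $\epsilon$, and are independent of $Z_0$.

**(R)** For some norm $|\cdot|$ on $\mathbb R^{dp}$ and some $\alpha\in\,]0,1[$,
$$|(f(z),z_1,\dots,z_{p-1})|\le\alpha|z|+C .$$

Each of the conditions (R) and (L) of [Wor99] implies our (R), by Section 4.1 of that paper. Stable linear models also satisfy it. We write $\pi$ for the transition kernel, $\mathbb P_z$ for the law of the chain started at $z$, and $\mathcal B_R=\{|z|\le R\}$.

For a measurable $g:\mathbb R^{dp}\to\mathbb R^q$ and a constant $\bar g\in\mathbb R^q$, let
$$S_k=\sum_{j=0}^{k-1}(g(Z_j)-\bar g).$$
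We say that $(S_k)$ satisfies the *functional MDP with covariance* $\Sigma$ if $(S_{[n\bullet]}/b_n)$ satisfies the LDP in the Skorohod space on $[0,1]$, with rate
$$J(\psi)=\int_0^1\sup_{\theta\in\mathbb R^q}\Big\{\langle\theta,\dot\psi(t)\rangle-\tfrac12\theta^t\Sigma\theta\Big\}\,dt$$
if $\psi$ is absolutely continuous with $\psi(0)=0$, and $J(\psi)=\infty$ otherwise. The law of $Z_0$ may depend on $n$, so our statements include uniformity in the initial law.

### 2.2 Statement of the results

#### 2.2.1 The tail condition

We attach to the speed the function
$$a^*(x)=\sup_{n\ge1}\min\{a_n,\lambda_nx\}\qquad(x>0).$$
It is nondecreasing and tends to $\infty$, while $a^*(x)/x$ is nonincreasing and tends to $0$. For $\kappa\in\{1,2\}$, a variable $\xi\ge0$ satisfies **(T$_\kappa$)** if
$$\lim_{x\to\infty}\frac1{a^*(x)}\log\big(x^\kappa\,\mathbb P[\xi>x]\big)=-\infty .$$
The property then passes to every nonnegative variable bounded by $C(1+\xi)$.

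**Proposition 1.**

1. *If $a_n/n$ is nonincreasing, (T$_\kappa$) is equivalent to $a_n^{-1}\log(n^{\kappa/2}\mathbb P[\xi>b_n])\to-\infty$. For $\kappa=2$ this is (1).*
2. *(T$_\kappa$) holds at every speed if and only if $\mathbb Ee^{\tau\xi}<\infty$ for some $\tau>0$.*
3. *If $-\log\mathbb P[\xi>x]\asymp x^s$ with $0<s<1$, (T$_\kappa$) is equivalent to $a_n=o(n^{s/(2-s)})$. If $\mathbb P[\xi>x]\asymp x^{-s}$, it is equivalent to $s>\kappa$ and $a_n=o(\log n)$.*

#### 2.2.2 From the central limit theorem to moderate deviations

Let $w:[0,\infty[\to[1,\infty[$ be nondecreasing with $w(2t)\le Cw(t)$, and let
$$W(t)=1+\int_1^{t\vee1}\frac{w(s)}s\,ds .$$
Then $w\le CW$ and $W(2t)\le CW(t)$. If $w(t)=1\vee t^\gamma$ with $\gamma>0$, then $W\asymp w$. If $w=1$, then $W=1+\log^+$.

**Theorem 1.** *Assume that $\|g(z)\|\le Cw(\|z\|)$ and that*

**(CLT)** *for every bounded sequence $(z_k)$, the law of $S_k/\sqrt k$ under $\mathbb P_{z_k}$ converges to $\mathcal N(0,\Sigma)$.*

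1. *If $W(\|\epsilon\|)$ satisfies (T$_2$), then the functional MDP with covariance $\Sigma$ holds whenever $W(\|Z_0\|)/b_n$ is negligible.*
2. *Conversely, suppose that $\langle e,g(z)\rangle\ge W(\|z\|)-C$ for some vector $e$. If $(S_n/b_n)$ satisfies (U) for some initial law, then $W(\|\epsilon\|)$ satisfies (T$_2$).*
3. *If $a_n/n$ is nonincreasing, the functional MDP implies this tail condition as soon as $\|g(z)\|\ge cW(\|z\|)-C$.*

#### 2.2.3 Irreducible models and Lipschitz models

Fix $\gamma>0$. We define a class $\mathcal G_\gamma$ of functions in two situations.

*Case (i).* The noise has an almost everywhere positive density. Then $\mathcal G_\gamma$ consists of all measurable $g$ with $\|g(z)\|\le C(1+\|z\|^\gamma)$.

*Case (ii).* The functions $f$ and $\sigma$ are continuous, and for every $R$ the chains driven by the same noise satisfy
$$\sup_{z,z'\in\mathcal B_R}\mathbb E\big[1\wedge\|Z_k^z-Z_k^{z'}\|\big]\le C_Re^{-c_Rk}. \tag{3}$$
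Then $\mathcal G_\gamma$ consists of the $g$ with $\|g(z)\|\le C(1+\|z\|^\gamma)$ such that, for some $s>0$ and $r\ge0$ unrelated to $\gamma$,
$$\|g(z)-g(z')\|\le C\|z-z'\|^s(1+\|z\|+\|z'\|)^r\qquad\text{when }\|z-z'\|\le1. \tag{4}$$

The Lipschitz models of [Wor99] fall under case (ii), by relation (7) there. The class $Li(r,s)$ of that paper is contained in $\mathcal G_{r+s}$.

**Theorem 2.** *In case (i) or (ii), for any speed and any $\gamma>0$, the following are equivalent.*

1. *$\mathbb E\|\epsilon\|^{2\gamma}<\infty$ and $\|\epsilon\|^\gamma$ satisfies (T$_2$).*
2. *The chain has a unique invariant law $\mu$. Every $g\in\mathcal G_\gamma$ belongs to $L^2(\mu)$ and satisfies the functional MDP, with $\bar g=\mu(g)$ and $\Sigma=\lim k^{-1}\mathbb E_\mu[S_kS_k^t]$, whenever $\|Z_0\|^\gamma/b_n$ is negligible.*
3. *$(S_n/b_n)$ satisfies (U) for one real $g\in\mathcal G_\gamma$ with $g(z)\ge c\|z\|^\gamma-C$, one constant $\bar g$ and one deterministic initial state.*

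If the Poisson equation $g-\mu(g)=G-\pi G$ has a solution in $L^2(\mu)$, then $\Sigma=\mu(GG^t-\pi G(\pi G)^t)$, which is the covariance in [Wor99]. Proposition 1 gives the following explicit forms.

**Corollary 1.** *Statement 2 of Theorem 2 holds*

- *at every speed if and only if $\mathbb E\exp(\tau\|\epsilon\|^\gamma)<\infty$ for some $\tau>0$;*
- *when $-\log\mathbb P[\|\epsilon\|>t]\asymp t^\beta$ with $0<\beta<\gamma$, if and only if $a_n=o(n^{\beta/(2\gamma-\beta)})$;*
- *when $\mathbb P[\|\epsilon\|>t]\asymp t^{-s}$, if and only if $s>2\gamma$ and $a_n=o(\log n)$.*

For a Gaussian noise, which Theorem 2 of [Wor99] excludes, we get all speeds if $\gamma\le2$, and exactly the speeds $o(n^{1/(\gamma-1)})$ if $\gamma>2$.

*Remark 2:* The martingale method of [Wor99] and [DelJudLip06] needs $\langle M\rangle_n/n-\Sigma$ to be negligible, where $M$ is the martingale given by the Poisson equation. This may fail in our range. Take $X_n=X_{n-1}/2+\epsilon_n$, a noise density proportional to $e^{-t^4}$, and $g(x)=x^4$. The increments of $\langle M\rangle$ are given by a nonnegative polynomial of degree $6$ in $X_k$. Hence $\mathbb P[\langle M\rangle_n>Kn]\ge\exp(-C_Kn^{2/3})$ for every $K$. The MDP nevertheless holds at all speeds.

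## 3 Statement of the results on the least squares estimator

Consider the $\mathbb R^d$-valued model
$$X_n=A_1X_{n-1}+\dots+A_pX_{n-p}+\epsilon_n=\theta^tZ_{n-1}+\epsilon_n .$$
The noise is i.i.d., independent of $Z_0$ and centered, with finite invertible covariance $\Gamma$. We have $Z_n=BZ_{n-1}+\Pi^t\epsilon_n$, where $\Pi$ is the projection on the first block and $B$ is the companion matrix. We assume that $B$ has spectral radius less than $1$.

The stationary covariance $\Lambda=\sum_{j\ge0}B^j\Pi^t\Gamma\Pi(B^j)^t$ is invertible. Indeed $v^t\Lambda v\ge v_i^t\Gamma v_i$, where $v_i$ is the first nonzero block of $v$. As in [Wor99], set
$$Q_n=I+\sum_{k=1}^nZ_{k-1}Z_{k-1}^t,\qquad M_n=\sum_{k=1}^nZ_{k-1}\epsilon_k^t,\qquad\hat\theta_n=Q_n^{-1}\sum_{k=1}^nZ_{k-1}X_k^t .$$
The normalized error is
$$\mathcal E_n:=\sqrt{n/a_n}\,(\hat\theta_n-\theta)=(Q_n/n)^{-1}(M_n-\theta)/b_n. \tag{5}$$

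Theorem 4 of [Wor99] gives the MDP for generalized Gaussian noises. For a scalar model, [BitDjePro14] allows heavier tails, assuming (1) for the fourth power of the noise, or at least a superexponential bound on its empirical fourth moment.

**Theorem 3.** *For any speed, the following are equivalent.*

1. *$\|\epsilon\|^2$ satisfies (T$_1$).*
2. *Whenever $\|Z_0\|^2/b_n$ is negligible, $(\mathcal E_n)$ satisfies the LDP with rate $U\mapsto\frac12\mathrm{Tr}(U^t\Lambda U\Gamma^{-1})$.*
3. *$(\mathcal E_n)$ satisfies (U) for one deterministic initial state.*

When $a_n/n$ is nonincreasing, the condition reads
$$\frac1{a_n}\log\Big(\sqrt n\;\mathbb P\big[\|\epsilon\|>(na_n)^{1/4}\big]\Big)\to-\infty .$$
By Proposition 1, a sub-Gaussian tail is necessary for the MDP to hold at all speeds. Tails $\exp(-t^\beta)$ with $\beta<2$ allow exactly $a_n=o(n^{\beta/(4-\beta)})$. Tails $t^{-s}$ with $s>2$ allow exactly $a_n=o(\log n)$.

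## 4 Proof of proposition 1 and theorem 1

### 4.1 Properties of the tail condition

*Proof of Proposition 1.*

1) Here $a^*(b_n)=a_n$ and $b_{n+1}\le2b_n$, so it is enough to test (T$_\kappa$) at the points $b_n$. Moreover $\log b_n=\frac12\log n+o(a_n)$.

2) An exponential moment suffices because $a^*(x)=o(x)$. If there is none, choose $x_j\to\infty$ and $\delta_j\to0$ with $\mathbb P[\xi>x_j]\ge e^{-\delta_jx_j}$. Then $a_n=\sqrt n+\max\{\delta_jx_j:x_j\le n\}$, with $\max\emptyset=0$, is a speed. For $n=\lceil x_j\rceil$ and $j$ large we have $b_n\le x_j$, hence $a^*(x_j)\ge a_n\ge\delta_jx_j$. So (T$_\kappa$) fails.

3) Let $\varphi(x)=x^s$ in the first case and $\varphi(x)=\log(1+x)$ in the second, where $s>\kappa$ is clearly necessary. Then (T$_\kappa$) means $a^*=o(\varphi)$. This is equivalent to $a_n=o(\varphi(b_n))$, because $a^*(b_n)\ge a_n$ and $\min\{a_n,\lambda_nx\}\le a_n\min\{1,\varphi(x)/\varphi(b_n)\}$. $\square$

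The next lemma serves in the direct statements, and the one after it in the converses.

**Lemma 1.** *Let $\xi$ satisfy (T$_\kappa$), let $(\xi_k)$ be independent copies of $\xi$, and put $t=\lambda^{2/\kappa}$. There is $\omega_n\to\infty$ such that*
$$\mathbb P[\xi>x]\le x^{-\kappa}e^{-\omega_n\min\{a,\lambda x\}}\qquad(x\ge\lambda^{-1/2},\ n\text{ large}). \tag{6}$$
*For all $\delta,M>0$,*
$$\mathbb E\big[e^{M\min\{t\xi,a\}};t\xi>\delta\big]=o(\lambda^2), \tag{7}$$
*and $\frac ta\sum_{k=1}^n\xi_k\mathbb I_{\{t\xi_k>\delta\}}$ is negligible.*

*Proof.* Relation (6) follows from $a^*(x)\ge\min\{a,\lambda x\}$. For large $n$ we have $t\le\lambda$, and $t^\kappa=\lambda^2$. So the left side of (7) is at most
$$\sum_{1\le j\le a/\delta}e^{M(j+1)\delta}\,\mathbb P[t\xi>j\delta]\le\lambda^2\delta^{-\kappa}\sum_{j\ge1}e^{M(j+1)\delta-\omega_nj\delta}=o(\lambda^2).$$
By (6), $n\mathbb P[t\xi>a]\le e^{-\omega_na}$. The normalized sum therefore exceeds $\rho$ with probability at most $e^{-\omega_na}+e^{-M\rho a}(1+o(\lambda^2))^n$. Since $n\lambda^2=a$ and $M$ is arbitrary, it is negligible. $\square$

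**Lemma 2.** *Fix $K\ge1$. For every $x>0$ there is an $n$ such that, with $u=\lambda_nx$ and $k=\lceil Ka_n/u\rceil$,*
$$a^*(x)\le2u,\qquad ku\le2Ka_n,\qquad Kb_n\le kx\le2Kb_n,\qquad\frac{x^2}{2Ku}\le\frac nk\le\frac{x^2}u .$$
*Moreover $n$, $u$ and $n/k$ tend to infinity with $x$.*

*Proof.* It suffices to find $n$ with $x\le b_n$ and $a^*(x)\le2\lambda_nx$. Indeed we then have $u\le a_n$, so $Ka_n/u\le k\le2Ka_n/u$, and the rest follows.

Let $j$ attain the supremum defining $a^*(x)$. If $b_j\ge x$, take $n=j$. Otherwise let $n>j$ be the first index with $b_n\ge x$. Then $2\lambda_nx\ge\lambda_{n-1}b_{n-1}=a_{n-1}\ge a_j=a^*(x)$. $\square$

### 4.2 A criterion for the functional MDP

We start with a Markovian form of Ottaviani's inequality.

**Lemma 3.** *Let $T_k=\sum_{j=1}^kh(Z_{j-1},\epsilon_j)$, where $\|h\|\le y$ and $h(z,\cdot)=0$ for $z$ outside a set $\mathcal K$. Suppose that $\mathbb P_z[\|T_k\|>y]\le1/4$ for all $z\in\mathcal K$ and $k\le\ell$. Then for all $z\in\mathbb R^{dp}$ and all $N$,*
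$$\mathbb E_z\exp\Big(\frac1{3y}\max_{k\le N}\|T_k\|\Big)\le30^{\lceil N/\ell\rceil}.$$

*Proof.* The sum stays at $0$ until the chain enters $\mathcal K$. By the strong Markov property, the hypothesis therefore holds for every $z$. Let $\tau$ be the first $k$ with $\|T_k\|>2y$. Then
$$\tfrac34\mathbb P_z[\tau\le\ell]\le\mathbb P_z[\|T_\ell\|>y]\le\tfrac14 .$$
As $\|T_\tau\|\le3y$, iteration gives $\mathbb P_z[\max_{k\le\ell}\|T_k\|>3jy]\le3^{-j}$. Since $\sum_{j\ge0}e^{j+1}3^{-j}<30$, the case $N=\ell$ follows. The Markov property gives the general case. $\square$

**Proposition 2.** *For each $n$, let $T_k=\sum_{j=1}^kh_n(Z_{j-1},\epsilon_j)$ and let $\mathcal K_n$ be a measurable set. Assume that*

*a) $\lambda\sup\|h_n\|\to0$, and $h_n(z,\cdot)=0$ for $z\notin\mathcal K_n$;*

*b) for every $\theta$,*
$$\sup_{z\in\mathcal K_n}\max_{k\le m}\big|\mathbb E_ze^{i\lambda\langle\theta,T_k\rangle}-e^{-k\lambda^2\theta^t\Sigma\theta/2}\big|\to0;$$

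*c) $a^{-1}\#\{j:0\le jm<n,\ Z_{jm}\notin\mathcal K_n\}$ is negligible.*

*Then $(T_{[n\bullet]}/b)$ satisfies the LDP with rate $J$.*

*Proof.*

- **Exponential moments.** Fix $M>0$ and put $y=1/(3M\lambda)$. Choose $t\in\,]0,1[$ so that an $\mathcal N(0,t\Sigma)$ vector has norm at least $1/(3M)$ with probability less than $1/4$. By a), b) and a subsequence argument, Lemma 3 applies with $\ell=[tm]$ for large $n$. Hence, for large $n$ and all $N$,
$$\sup_z\mathbb E_z\exp\big(M\lambda\max_{k\le N}\|T_k\|\big)\le e^{C_M(1+N/m)}. \tag{8}$$
Let $L_n(\theta,z)=\log\mathbb E_ze^{\lambda\langle\theta,T_m\rangle}$. By (8) and Jensen's inequality, $|L_n(\theta,z)|\le C_\theta$ for all $z$. By b) and the uniform integrability given by (8), $L_n(\theta,z)\to\frac12\theta^t\Sigma\theta$ uniformly on $\mathcal K_n$.

- **Finite dimensional laws.** Fix $0=t_0<\dots<t_l\le1$ and vectors $\theta_1,\dots,\theta_l$. Put $N_i=[nt_i/m]$, $\Psi=\frac12\sum_i(t_i-t_{i-1})\theta_i^t\Sigma\theta_i$, and
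$$Y=\lambda\sum_i\langle\theta_i,T_{N_im}-T_{N_{i-1}m}\rangle,\qquad L=\sum_i\sum_{N_{i-1}\le j<N_i}L_n(\theta_i,Z_{jm}).$$
The Markov property gives $\mathbb Ee^{Y-L}=1$ and $\mathbb Ee^{2Y}\le e^{Ca}$, and we have $|L|\le Ca$. Since $N_i/a\to t_i$, c) shows that $L/a-\Psi$ is negligible.

  Let $A=\{|L-a\Psi|\le\rho a\}$. By the Cauchy–Schwarz inequality, $\mathbb E[e^Y;A^c]$ and $\mathbb E[e^{Y-L};A^c]$ are at most $e^{Ca}\mathbb P[A^c]^{1/2}$, which is superexponentially small. On $A$, the ratio $e^Y/e^{Y-L}$ lies between $e^{a(\Psi-\rho)}$ and $e^{a(\Psi+\rho)}$. Therefore $a^{-1}\log\mathbb Ee^Y\to\Psi$.

  By (8), $(T_{[nt_i]}-T_{N_im})/b$ is negligible. The Gärtner–Ellis theorem now gives the LDP for the increments of $T_{[n\bullet]}/b$, with the rate of a Brownian motion of covariance $\Sigma$.

- **Exponential tightness.** By (8), for $s\in[0,1]$ and $h,\rho,M>0$,
$$\limsup_n\frac1a\log\mathbb P\Big[\sup_{s\le t\le s+h}\|T_{[nt]}-T_{[ns]}\|>\rho b\Big]\le-M\rho+C_Mh .$$
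Let $h\to0$ and then $M\to\infty$. It follows that the polygonal interpolations are exponentially tight in the space of continuous paths. They are at uniform distance $o(1)$ from $T_{[n\bullet]}/b$. The Dawson–Gärtner theorem and the inverse contraction principle give the LDP, and the supremum of the finite dimensional rates is $J$ (see [DemZei, Section 5.1]). $\square$

### 4.3 Pathwise bounds

By (H) and (R), $|Z_k|\le\alpha|Z_{k-1}|+C(1+\|\epsilon_k\|)$. Fix $\varrho\in\,]\alpha,1[$. Put $\eta_0=|Z_0|$ and, for $k\ge1$, $\eta_k=C_0(1+\|\epsilon_k\|)$. If $C_0\ge1$ is large enough,
$$|Z_k|\le\tfrac\alpha\varrho\,\varrho|Z_{k-1}|+(1-\tfrac\alpha\varrho)\eta_k .$$
Hence
$$|Z_k|\le\max\{\varrho|Z_{k-1}|,\eta_k\}\le\max_{0\le j\le k}\varrho^{k-j}\eta_j. \tag{9}$$

Let $\xi_j=W(\eta_j)$ and $\xi=\xi_1$, so that $\xi\asymp W(\|\epsilon_1\|)$. We claim that for all $y\ge1$ and $N\ge0$,
$$\sum_{k=0}^Nw(|Z_k|)\,\mathbb I_{\{W(|Z_k|)>y\}}\le C_1\sum_{j=0}^N\xi_j\,\mathbb I_{\{\xi_j>y\}}. \tag{10}$$
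Indeed, charge each $k$ counted on the left to an index $j\le k$ with $|Z_k|\le\varrho^{k-j}\eta_j$. Then $\xi_j>y$ and $\varrho^{k-j}\eta_j>1$. The total charged to $j$ is thus at most
$$\sum_{i\ge0:\ \varrho^i\eta_j>1}w(\varrho^i\eta_j)\le\frac{W(\eta_j/\varrho)}{\log(1/\varrho)}\le C_1\xi_j .$$

Suppose that $\mathbb E\xi<\infty$. Take any $y_0\ge1$ with $C_1\mathbb E[\xi;\xi>y_0]\le1/2$, and let $\tau$ be the first time $k\ge0$ at which $Z_k$ lies in the ball $\mathcal K_0=\{W(|z|)\le y_0\}$. By (10) and Wald's identity,
$$\mathbb E_z\sum_{k<\tau\wedge N}w(|Z_k|)\le C_1W(|z|)+\tfrac12\mathbb E_z[\tau\wedge N].$$
Since $w\ge1$, this gives
$$\mathbb E_z\tau\le\mathbb E_z\sum_{k<\tau}w(|Z_k|)\le2C_1W(|z|). \tag{11}$$

Finally, solving (2) for the noise gives $\|\epsilon_k\|\le C(1+|Z_{k-1}|+|Z_k|)$. Hence
$$\xi_k\le C\big(W(|Z_{k-1}|)+W(|Z_k|)\big)\qquad(k\ge1). \tag{12}$$

### 4.4 Proof of part 1 of theorem 1

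Let $\Xi_n(\delta)=\sum_{j=0}^n\xi_j\mathbb I_{\{\lambda\xi_j>\delta\}}$. By Lemma 1 and the assumption on $Z_0$, $\Xi_n(\delta)/b$ is negligible. Also $x^2\mathbb P[\xi>x]\to0$, so $\mathbb E[\xi;\xi>x]=o(1/x)$. Remark 1 provides $\delta_n\to0$, with $\delta_n/\lambda\to\infty$, such that
$$\frac{\Xi_n(\delta_n)}{\delta_nb}\ \text{ is negligible},\qquad\mathbb E[\xi;\lambda\xi>\delta_n]=o(\lambda). \tag{13}$$

Take $\mathcal K_n=\{\lambda W(|z|)\le\delta_n\}$ and $h_n(z,\cdot)=(g(z)-\bar g)\mathbb I_{\mathcal K_n}(z)$. By (10), $\max_{k\le n}\|S_k-T_k\|\le C\Xi_n(\delta_n)$, which is negligible after division by $b$. It remains to check the hypotheses of Proposition 2. Hypothesis a) follows from $w\le CW$.

- **Hypothesis b).** For $z\in\mathcal K_n$ the term $j=0$ of (10) vanishes, so
$$\lambda\,\mathbb E_z\max_{k\le m}\|S_k-T_k\|\le C\lambda m\,\mathbb E[\xi;\lambda\xi>\delta_n]\to0 .$$
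We may therefore replace $T$ by $S$.

  With $\mathcal K_0$ in place of $\mathcal K_n$, b) holds for $S$. Indeed, take $z_n\in\mathcal K_0$ and $k_n\le m$, and extract a subsequence along which $\lambda^2k_n$ converges and $k_n$ either stays bounded or tends to infinity. In the first case $\lambda S_{k_n}\to0$ in probability, by (9). In the second case (CLT) applies.

  For $z\in\mathcal K_n$, (11) gives $\lambda\mathbb E_z[\|S_{\tau\wedge k}\|+\tau]\le C\delta_n$. The strong Markov property at $\tau\wedge k$ then yields, uniformly in $z\in\mathcal K_n$ and $k\le m$,
$$\mathbb E_ze^{i\lambda\langle\theta,S_k\rangle}=\mathbb E_ze^{-(k-\tau\wedge k)\lambda^2\theta^t\Sigma\theta/2}+o(1)=e^{-k\lambda^2\theta^t\Sigma\theta/2}+o(1).$$

- **Hypothesis c).** If $Z_{jm}\notin\mathcal K_n$, (9) gives an index $i$ with $\lambda\xi_i>\delta_n$ and $0\le jm-i\le C\log\eta_i\le C\xi_i$. A given $i$ accounts for at most $1+C\xi_i/m\le C\lambda\xi_i/\delta_n$ values of $j$. The quantity in c) is thus at most $C\Xi_n(\delta_n)/(\delta_nb)$, and (13) concludes the proof. $\square$

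### 4.5 Proof of parts 2 and 3 of theorem 1

For part 2 we use only the following consequence of (CLT) and (9):
$$\lim_{y\to\infty}\ \sup_{z\in\mathcal B_R}\ \sup_{j\ge1}\ \mathbb P_z\big[\|S_j\|>y\sqrt j\big]=0\qquad\text{for every }R. \tag{14}$$
Projecting on $e$, we may assume that $g$ is real. Then $g\ge\bar g$ outside some ball. By (14) and the strong Markov property at the entrance time of that ball, there is a $y$ such that
$$\mathbb P_z[S_j<-y\sqrt j]\le1/4\qquad\text{for all $z$ and all }j\ge0. \tag{15}$$

Suppose that (T$_2$) fails. Then there are $M\ge1$ and arbitrarily large $x$ with $\nu:=\mathbb P[\xi>x]\ge x^{-2}e^{-Ma^*(x)}$. Fix $K\ge1$, take $n,u,k$ from Lemma 2, and let $\ell=[n/k]$. For large $x$,
$$\ell\nu\ge\frac{e^{-2Mu}}{4Ku},\qquad\sqrt\ell=o(x).$$

Let $\ell'\in\{\ell,\ell+1\}$. For $1\le j<\ell$, consider the disjoint events
$$A_j=\big\{\xi_1,\dots,\xi_{j-1}\le x<\xi_j,\quad S_{j-1}\ge-y\sqrt\ell,\quad S_{\ell'}-S_{j+1}\ge-y\sqrt\ell\,\big\}.$$
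On $A_j$, (12) gives $S_{j+1}-S_{j-1}\ge cx-C$. Hence $S_{\ell'}\ge c_1x$ for large $x$, where $c_1>0$ does not depend on $K$. By (15) and the Markov property,
$$\mathbb P_z[A_j]\ge\big(\tfrac34-(j-1)\nu\big)\cdot\nu\cdot\tfrac34 .$$
Summing over the $j<\ell$ with $(j-1)\nu\le1/4$, we obtain for large $x$
$$\inf_z\mathbb P_z[S_{\ell'}\ge c_1x]\ge c\min\{1,\ell\nu\}\ge e^{-3Mu}.$$

Now cut $\{0,\dots,n-1\}$ into $k$ intervals of length $\ell$ or $\ell+1$. The Markov property gives
$$\mathbb P[S_n\ge c_1Kb]\ge e^{-3Muk}\ge e^{-6MKa}.$$
For every $K\ge1$ this holds for infinitely many $n$, which contradicts (U).

For part 3, the paths having a jump of size at least $\rho$ form a closed set on which $J=\infty$. So the functional MDP makes $\max_{k<n}\|g(Z_k)\|/b$ negligible. By (12), so is $\max_{1\le k<n}\xi_k/b$. By independence this gives (1), and Proposition 1 concludes. $\square$

## 5 Proof of theorem 2

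We take $w(t)=1\vee t^\gamma$ and put $V(z)=w(|z|)$. Then $W(|z|)\asymp V(z)$ and $\xi\asymp1+\|\epsilon_1\|^\gamma$. If $\mathbb E\xi^s<\infty$ for some $s>0$, (9) gives $\pi V^s\le\varrho^{\gamma s}V^s+C$. Consequently
$$\sup_k\mathbb E_zV(Z_k)^s\le CV(z)^s,\qquad\mu(V^s)<\infty\ \text{ for any invariant law }\mu. \tag{16}$$
Statement 2 implies statement 3, with $g(z)=\|z\|^\gamma$. We prove the two other implications.

### 5.1 Preliminaries

**Lemma 4.** *Assume $\mathbb E\xi<\infty$. Then there is a unique invariant law $\mu$. For $g\in\mathcal G_\gamma$, the chains started at $z,z'\in\mathcal B_R$ can be coupled so that $\Delta=\sum_{k\ge0}\|g(Z_k)-g(Z_k')\|$ satisfies $\mathbb E\Delta^{1/2}\le C_R$. If $\mathbb E\xi^{3/2}<\infty$, then also $\mathbb E\Delta\le C_R$.*

*Proof.* By (16) and Hölder's inequality, both bounds follow once we have, with constants depending on $R$,
$$\mathbb P\big[\|g(Z_k)-g(Z'_k)\|>Ce^{-ck}\big]\le Ce^{-ck}. \tag{17}$$

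*Case (ii).* The chain is Feller and its laws are tight, so an invariant law exists. It is unique by (3). Drive both chains by the same noise, and let $t>0$. By (3) and (16), outside an event of exponentially small probability we have $\|Z_k-Z_k'\|\le e^{-c_Rk/2}$ and $\|Z_k\|+\|Z'_k\|\le e^{tk}$. If $rt<sc_R/2$, then (4) gives (17).

*Case (i).* Let $\psi$ be the density of the noise. Under $\mathbb P_z$, the vector $(X_1,\dots,X_p)$ has density
$$\prod_{k=1}^p|\det\sigma_k|^{-1}\psi(\sigma_k^{-1}(y_k-f_k)),$$
where $f_k$ and $\sigma_k$ depend only on $z,y_1,\dots,y_{k-1}$. For $z\in\mathcal B_R$ and $y\in[0,1]^{dp}$, the arguments of $\psi$ stay in a fixed ball. In that ball, the measure of $\{\psi<\delta\}$ tends to $0$ with $\delta$. So the density exceeds a constant $c_R>0$ on a part of the cube of measure at least $3/4$. Two such parts overlap in measure at least $1/2$, whence
$$\sup_{z,z'\in\mathcal B_R}d_{TV}\big(\pi^p(z,\cdot),\pi^p(z',\cdot)\big)<1 .$$

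Harris' theorem states that this property, for all $R$, together with $\pi V\le\varrho^\gamma V+C$, gives a unique invariant law with $d_{TV}(\pi^k(z,\cdot),\mu)\le CV(z)e^{-ck}$ ([HaiMatSch11, Theorem 1.5], applied to $\pi^p$). A maximal coupling [Gol79] satisfies $\mathbb P[Z_k\ne Z_k']=d_{TV}(\pi^k(z,\cdot),\pi^k(z',\cdot))$ for all $k$. This gives (17). $\square$

**Lemma 5.** *Assume $\mathbb E\xi^{3/2}<\infty$. For $g\in\mathcal G_\gamma$ let $\phi_k(z)=\mathbb E_z\sum_{j<k}(g(Z_j)-\mu(g))$. Then $\sup_k\|\phi_k\|\le CV$. If $g$ is real and $g\ge cV-C$, then $\inf_{k\ge1}\phi_k\ge cV-C$.*

*Proof.* With $\tau$ as in (11),
$$\phi_k(z)=\mathbb E_z\Big[\sum_{j<\tau\wedge k}(g(Z_j)-\mu(g))+\phi_{k-\tau\wedge k}(Z_{\tau\wedge k})\Big]. \tag{18}$$
We have $\phi_0=0$. Lemma 4 gives $\|\phi_j-\phi_j(0)\|\le C$ on $\mathcal K_0$, and (16) gives $\|\phi_{k-j}(0)-\phi_k(0)\|\le Cj$. Hence (11) and (18) yield $\|\phi_k-\phi_k(0)\|\le CV$. As $\mu(\phi_k)=0$, integration gives $\|\phi_k(0)\|\le C$, and the first claim follows.

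For the second claim, enlarge $\mathcal K_0$ so that $g\ge\mu(g)$ outside it. For $z\notin\mathcal K_0$ and $k\ge1$, (18) gives $\phi_k(z)\ge g(z)-C$. On $\mathcal K_0$, both $\phi_k$ and $V$ are bounded. $\square$

### 5.2 Statement 1 implies statement 2

Here $\mathbb E\xi^2<\infty$. By (16) and Lemma 5, $g\in L^2(\mu)$ and $(\phi_k)$ is bounded in $L^2(\mu)$. The stationary chain is ergodic because $\mu$ is unique.

The theorem of Maxwell and Woodroofe [MaxWoo00] requires only $\sum k^{-3/2}\|\phi_k\|_{L^2(\mu)}<\infty$. Applied to each projection of $g$, it shows that $\Sigma=\lim k^{-1}\mathbb E_\mu[S_kS_k^t]$ exists and that $S_k/\sqrt k$ converges to $\mathcal N(0,\Sigma)$ under $\mathbb P_\mu$.

By Lemma 4, for every bounded Lipschitz $\varphi$, the difference $\mathbb E_z\varphi(S_k/\sqrt k)-\mathbb E_{z'}\varphi(S_k/\sqrt k)$ tends to $0$ uniformly for $z,z'$ in any ball. Integrating in $z'$ against $\mu$ gives (CLT). Part 1 of Theorem 1 then applies.

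### 5.3 Statement 3 implies statement 1

Let $z_0$ be the initial state. By (U), there is $K_0$ with $\mathbb P_{z_0}[|S_n|>K_0b]\to0$.

- **First moment.** By (12), $\sum_{k=1}^{n-1}\xi_k\le C(|S_n|+n)$. The law of large numbers forces $\mathbb E\xi<\infty$, so Lemma 4 applies. Since $(b_n)$ increases to infinity, we deduce that for every $R$,
$$\sup_{z\in\mathcal B_R}\max_{k\le n}\mathbb P_z[|S_k|>(K_0+1)b]\to0. \tag{19}$$

- **Relation (14) holds.** By Lemma 4, it is enough to show that $(S_j/\sqrt j)$ is tight under $\mathbb P_{z_0}$. Suppose it is not. Then there is $\rho>0$ such that, for every $K$ and for one choice of sign,
$$\mathbb P_{z_0}[\pm S_j>(K+1)\sqrt j]\ge3\rho\quad\text{for infinitely many }j.$$
Choose $R\ge|z_0|$ with $\mathbb P[\sup_{i\ge1}\varrho^{i-1}\eta_i>R]\le\rho$. By (9) and Lemma 4, for infinitely many $j$,
$$\inf_{z\in\mathcal B_R}\mathbb P_z\big[\pm S_j>K\sqrt j,\ Z_j\in\mathcal B_R\big]\ge\rho .$$
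The sequence $n/a_n$ tends to infinity and eventually increases by at most $1$ at each step. So every large $j$ equals $m_n$ for some $n$. Use the last bound on $N=[n/m]\sim a$ consecutive blocks, and (19) on the remainder. As $N\sqrt m\sim b$, we get
$$\mathbb P_{z_0}\big[|S_n|>(K/2-K_0-1)b\big]\ge\rho^N/2$$
for infinitely many $n$. Since $\rho$ does not depend on $K$, this contradicts (U).

  Thus (14) holds, and Section 4.5 shows that $\xi$ satisfies (T$_2$). In particular $\mathbb P[\xi>x]\le Cx^{-2}$ and $\mathbb E\xi^{3/2}<\infty$.

- **A moment bound.** Let $Y_j=\xi_j\mathbb I_{\{\xi_j>\sqrt N\}}$ and $D=\sum_{j=1}^NY_j$. Using $D^{1/2}\le Y_j^{1/2}+(D-Y_j)^{1/2}$, independence and the tail bound, we get
$$\mathbb ED^{3/2}\le N\,\mathbb EY_1^{3/2}+(N\,\mathbb EY_1)^{3/2}\le CN^{3/4}.$$
Let $\mathcal K=\{W(|z|)\le\sqrt N\}$ and $T_k=\sum_{j<k}(g(Z_j)-\bar g)\mathbb I_{\mathcal K}(Z_j)$. For a start in $\mathcal K$, (10) gives $\max_{k\le N}|S_k-T_k|\le CD$.

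  By (11) before the time $\tau$ and (14) after it, the laws of $S_k/\sqrt N$ under $\mathbb P_z$ form a tight family as $N$, $k\le N$ and $z\in\mathcal K$ vary. The same is then true of $T_k/\sqrt N$. So Lemma 3 applies with $\ell=N$ and $y=C\sqrt N$. For large $N$ we have $z_0\in\mathcal K$, and we conclude that
$$\mathbb E_{z_0}|S_N|^{3/2}\le CN^{3/4}. \tag{20}$$

- **Second moment.** Fix $L>0$, and let $\chi_k=\xi_k\wedge L$ and $v=\mathbb E\chi_1^2$. The constants below do not depend on $L$. For $1\le k<N$, Lemma 5 and (12) give $\phi_{N-k}(Z_k)\ge c\xi_k-CV(Z_{k-1})$. As $\chi_k$ is independent of $Z_0,\dots,Z_{k-1}$, the Markov property and (16) yield
$$\mathbb E_{z_0}[S_N(\chi_k-\mathbb E\chi_k)]=\mathbb E_{z_0}[\phi_{N-k}(Z_k)(\chi_k-\mathbb E\chi_k)]\ge cv-C .$$
The fourth moment of $\sum_{1\le k<N}(\chi_k-\mathbb E\chi_k)$ is at most $3N^2v^2+NL^4$. Summing over $k$ and using Hölder's inequality with (20), we find
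$$(N-1)(cv-C)\le C\sqrt N\,(3N^2v^2+NL^4)^{1/4}.$$
Letting $N\to\infty$ gives $cv-C\le C\sqrt v$. So $v$ is bounded independently of $L$, and $\mathbb E\xi^2<\infty$. $\square$

## 6 Proof of theorem 3

Choose a norm with $|Bz|\le\alpha|z|$ and $0<\alpha<1$. Then (H) and (R) hold, and we keep the notations $\varrho$ and $\eta_k$ of (9). Statement 2 clearly implies statement 3.

### 6.1 Statement 1 implies statement 2

- **Products of two noises.** In this section $\xi$ denotes $\eta_1\eta_2$. Since $\eta_1^2$ satisfies (T$_1$) and $a^*$ is nondecreasing, the function $F(x)=\sup_{y\ge x}y\,\mathbb P[\eta_1^2>y]$ satisfies $\log F(x)/a^*(x)\to-\infty$. Conditioning on a factor which is at most $\sqrt x$, when there is one, gives
$$x^2\,\mathbb P[\xi>x]\le2F(x)\,\mathbb E\eta_1^2+F(x)^2 .$$
Thus $\xi$ satisfies (T$_2$), and so does $\eta_1\le\xi$.

  Let $\zeta=\sum_{k\ge1}\varrho^{k-1}\eta_k$. As $\zeta^2\le C\sup_{k\ge1}\varrho^k\eta_k^2$, a union bound and (6) show that $\zeta^2/b$ is negligible. By (9), $|Z_n|^2/b$ is negligible too.

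- **Large increments.** Put $H_k=(1\vee|Z_{k-1}|)\eta_k$ and $\xi_{k,i}=\eta_{k-i}\eta_k$. By (9),
$$\sum_{k=1}^NH_k\mathbb I_{\{\lambda H_k>\delta\}}\le|Z_0|\zeta+\sum_{k=1}^N\eta_k\mathbb I_{\{\lambda\eta_k>\delta\}}+\sum_{i\ge1}\varrho^{i-1}\sum_{i<k\le N}\xi_{k,i}\mathbb I_{\{\lambda\xi_{k,i}>\delta\}}. \tag{21}$$
Let $\Xi_n(\delta)$ now denote the left side for $N=n$. We show that $\Xi_n(\delta)/b$ is negligible. The first term on the right is handled by $|Z_0|\zeta\le|Z_0|^2+\zeta^2$, and the second by Lemma 1.

  By (6), outside an event of probability at most $Ce^{-\omega_na}$, we have $\varrho^{(i-1)/2}\xi_{k,i}\le b$ for all $1\le i<k\le n$. The third term is then at most $\sum_i\varrho^{(i-1)/2}U_i$, where
$$U_i=\sum_{i<k\le n}(\xi_{k,i}\wedge b)\,\mathbb I_{\{\lambda\xi_{k,i}>\delta\}}.$$
Split $U_i$ according to the parity of $[k/i]$. Each of the two parts is a sum of i.i.d. variables. By the Cauchy–Schwarz inequality and (7), $\sup_i\mathbb Ee^{M\lambda U_i}\le e^{o(a)}$ for every $M$. Jensen's inequality gives the same bound for $\sum_i\varrho^{(i-1)/2}U_i$, and Markov's inequality proves the claim.

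  By Remark 1, we can choose $\delta_n\to0$ so that (13) holds for the present $\Xi_n$ and $\xi$.

- **MDP for $M_n$.** We apply Proposition 2 with $\mathcal K_n=\{\lambda|z|\le\delta_n\}$ and
$$T_k=\sum_{j=1}^kZ_{j-1}\epsilon_j^t\,\mathbb I_{\{\lambda H_j\le\delta_n\}}.$$
Hypothesis a) is clear. If $Z_j\notin\mathcal K_n$ then $\lambda H_{j+1}>\delta_n$, so the quantity in c) is at most $\Xi_n(\delta_n)/(\delta_nb)$.

  For b), let $z\in\mathcal K_n$. By (21) and (13), $\lambda\mathbb E_z\max_{k\le m}\|M_k-T_k\|\to0$ uniformly in $z$. Let $M^*$ be the martingale built on the stationary solution with the same noise. By linearity,
$$\lambda\,\mathbb E\sup_k\|M_k-M^*_k\|\le C\lambda(1+|z|)\to0 .$$
The CLT for martingales with stationary ergodic square integrable increments [Bil61] applies to $M^*$. It gives b), with covariance form $U\mapsto\mathrm{Tr}(U^t\Lambda U\Gamma)$.

  Since $\|M_n-T_n\|\le C\Xi_n(\delta_n)$, the sequence $(M_n/b)$ satisfies the LDP with rate $\frac12\mathrm{Tr}(U^t\Lambda^{-1}U\Gamma^{-1})$.

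- **The empirical covariance.** By Lemma 1 with $\kappa=1$, $n^{-1}\sum_{k\le n}\|\epsilon_k\|^2\mathbb I_{\{\lambda^2\|\epsilon_k\|^2>\delta\}}$ is negligible. The entries of $\epsilon_k\epsilon_k^t\mathbb I_{\{\lambda^2\|\epsilon_k\|^2\le\delta\}}$ are bounded by $\delta/\lambda^2$, have variance at most $C\delta/\lambda^2$, and have means converging to the entries of $\Gamma$. By Bernstein's inequality, their averages deviate from the means by $\rho$ with probability at most $2e^{-c_\rho a/\delta}$. As $\delta$ is arbitrary, $n^{-1}\sum_{k\le n}\epsilon_k\epsilon_k^t-\Gamma$ is negligible.

  We now use the identity of [Wor99, Section 6.2]. With $G_n=Q_n-I$,
$$G_n-BG_nB^t=\Pi^t\Big(\sum_{k=1}^n\epsilon_k\epsilon_k^t\Big)\Pi+BM_n\Pi+(BM_n\Pi)^t+Z_0Z_0^t-Z_nZ_n^t .$$
Since $b=o(n)$, the last four terms are negligible after division by $n$. The linear map $U\mapsto U-BUB^t$ is invertible and sends $\Lambda$ to $\Pi^t\Gamma\Pi$. Hence $Q_n/n-\Lambda$ is negligible.

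  By (5) and the exponential tightness of $(M_n/b)$, the difference $\mathcal E_n-\Lambda^{-1}M_n/b$ is negligible. The contraction principle gives statement 2.

### 6.2 Statement 3 implies statement 1

Suppose that (T$_1$) fails. We produce a large error by forcing pairs of consecutive large noises which point in nearly the same direction.

There are $M\ge1$ and arbitrarily large $x$ such that
$$\mathbb P[x<\|\epsilon\|^2\le2x]\ge x^{-1}e^{-Ma^*(x)}.$$
Otherwise, summing over dyadic intervals and using the monotonicity of $a^*$ would give (T$_1$). Cover the unit sphere by finitely many small caps. For each such $x$ we obtain a set $D\subset\mathbb R^d$ with
$$\nu:=\mathbb P[\epsilon\in D]\ge cx^{-1}e^{-Ma^*(x)},\qquad\|e\|^2\le2x,\quad\langle e,e'\rangle\ge x/2\quad(e,e'\in D).$$
Fix $K\ge1$ and take $n,u,k$ from Lemma 2. The constants below do not depend on $K$, and the estimates hold for large $x$.

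- **A change of probability.** Let $L\ge3$ be an integer, chosen below in terms of $B$ only, and let $\ell=[(n-1)/(kL)]$. Divide the sites $L,2L,\dots,k\ell L$ into $k$ groups of $\ell$ sites. Define $\mathbb Q$ by choosing one site $s$ uniformly and independently in each group, and conditioning $\epsilon_s$ and $\epsilon_{s+1}$ to lie in $D$.

  Then $d\mathbb Q/d\mathbb P=\prod_{i\le k}N_i/(\ell\nu^2)$, where $N_i$ counts the sites $s$ of the $i$-th group with $\epsilon_s,\epsilon_{s+1}\in D$. Under $\mathbb P$, the $N_i$ are independent and binomial with parameters $(\ell,\nu^2)$. Since $\ell\nu^2\ge ce^{-4Mu}/(Ku)$,
$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\big(1+(\ell\nu^2)^{-1}\big)^k\le e^{5Muk}\le e^{10MKa}.$$
By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$\mathbb P[A]\ge\mathbb Q[A]^2e^{-10MKa}. \tag{22}$$

- **The estimator under $\mathbb Q$.** Condition on the $2k$ selected times and on the noises at those times. Write $\epsilon_j=\epsilon_j'+v_j$, where $v_j=\epsilon_j$ at the selected times and $v_j=0$ elsewhere. The $\epsilon'_j$ are independent and centered. Accordingly $Z_j=Z_j'+Y_j$, with $Y_j=\sum_{i\le j}B^{j-i}\Pi^tv_i$. We have $\mathbb E|Z'_j|^2\le C$ and $\sum_j|Y_j|^2\le Ckx\le CKb=o(n)$. In particular $\|Q_n\|\le Cn$ with probability at least $3/4$.

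  Next,
$$M_n=\sum_{j\le n}Z_{j-1}(\epsilon_j')^t+\sum_{j\le n}Z'_{j-1}v_j^t+\sum_{j\le n}Y_{j-1}v_j^t .$$
The first sum is a martingale with $L^2$ norm $O(\sqrt n)=o(b)$. The second has $L^1$ norm at most $Ck\sqrt x=o(b)$. For the third,
$$\mathrm{Tr}\Big(\Pi\sum_jY_{j-1}v_j^t\Big)=\sum_{i<j}\langle\Pi B^{j-1-i}\Pi^tv_i,v_j\rangle\ge\frac{kx}2-Ckx\,\alpha^L .$$
Indeed each pair $(s,s+1)$ contributes at least $x/2$, and all other nonzero terms have $j-i\ge L-1$. Fix $L$ with $C\alpha^L\le1/4$. Then $\|M_n\|\ge cKb$ with probability tending to $1$.

By (5), there is $c_2>0$, independent of $K$, such that $\mathbb Q[\|\mathcal E_n\|\ge c_2K]\ge1/2$. Relation (22) gives
$$\mathbb P[\|\mathcal E_n\|\ge c_2K]\ge\tfrac14e^{-10MKa}.$$
For every $K\ge1$ this holds for infinitely many $n$, which contradicts (U). $\square$

## References

[Aco92] A. de Acosta. Moderate deviations and associated Laplace approximations for sums of independent random vectors. *Trans. Amer. Math. Soc.*, 329:357–375, 1992.

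[Bil61] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, 12:788–792, 1961.

[BitDjePro14] S. V. Bitseki Penda, H. Djellout and F. Proïa. Moderate deviations for the Durbin–Watson statistic related to the first-order autoregressive process. *ESAIM Probab. Stat.*, 18:308–331, 2014.

[CheGui04] X. Chen and A. Guillin. The functional moderate deviations for Harris recurrent Markov chains and applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 40:89–124, 2004.

[DedMerPelUte09] J. Dedecker, F. Merlevède, M. Peligrad and S. Utev. Moderate deviations for stationary sequences of bounded random variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 45:453–476, 2009.

[DelJudLip06] B. Delyon, A. Juditsky and R. Liptser. Moderate deviation principle for ergodic Markov chain. Lipschitz summands. In *From Stochastic Calculus to Mathematical Finance*, Springer, 2006. arXiv:math/0503071.

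[DemZei] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[DjeGui01] H. Djellout and A. Guillin. Moderate deviations for Markov chains with atom. *Stochastic Process. Appl.*, 95:203–217, 2001.

[DjeGuiWu06] H. Djellout, A. Guillin and L. Wu. Moderate deviations of empirical periodogram and non-linear functionals of moving average processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:393–416, 2006.

[DouGuiMou08] R. Douc, A. Guillin and E. Moulines. Bounds on regeneration times and limit theorems for subgeometric Markov chains. *Ann. Inst. H. Poincaré Probab. Statist.*, 44:239–257, 2008.

[EicLow03] P. Eichelsbacher and M. Löwe. Moderate deviations for i.i.d. random variables. *ESAIM Probab. Stat.*, 7:209–218, 2003.

[Gao96] F. Q. Gao. Moderate deviations for martingales and mixing random processes. *Stochastic Process. Appl.*, 61, 1996.

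[Gol79] S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, 46:193–204, 1979.

[HaiMatSch11] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149:223–259, 2011.

[Jir26] M. Jirak. Optimal Cramér-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925, 2026.

[Led92] M. Ledoux. Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.*, 28:267–280, 1992.

[MaxWoo00] M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.*, 28:713–724, 2000.

[MerPelRio11] F. Merlevède, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields*, 151:435–474, 2011.

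[Puh94] A. A. Puhalskii. The method of stochastic exponentials for large deviations. *Stochastic Process. Appl.*, 54:45–70, 1994.

[Wor99] J. Worms. Moderate deviations for stable Markov chains and regression models. *Electron. J. Probab.*, 4(8):1–28, 1999.
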